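\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decoherence-free subspaces hidden behind random Kolmogorov generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complete superdecoherence turns a Lindblad operator into a Kolmogorov operator. Many Lindblad operators, called coherifications, have the same classical image. We ask how large a decoherence-free subspace one of them can have. We consider the $N$-state Kolmogorov operator obtained from $k$ independent Ginibre jump operators, and denote by $b$ the smallest codimension of a decoherence-free subspace among all its coherifications, with any number of jump operators. We prove that, with probability tending to one, $b$ is of order $\max\{N/k,\sqrt N\}$ for every $k$. For $1\ll k\ll\sqrt N$ we obtain the sharp law $b\sim N/(4k)$. The classical rates then force a fraction $\sim1/(2k)$ of the quantum modes to decay, and no more. For $k\ge201\sqrt N$, which includes the full-rank ensemble, $b$ differs from $\sqrt N$ by less than two. The lower bounds cover subspaces tailored to the rates. Their main ingredient is a sharp inequality for the diagonals of positive matrices supported on an arbitrary subspace.
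\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Noise which looks complete to a classical observer need not destroy all quantum information. Transition amplitudes can interfere destructively on a whole subspace of the Hilbert space, and the states in this subspace then remain pure. Such \emph{decoherence-free subspaces} are the simplest form of passive protection of quantum information~\cite{ZR97,LCW98}.

The classical view of quantum noise has a precise meaning. A generator of quantum Markovian evolution on $\mathbb C^N$ has the form~\cite{GKS,Lindblad}
\begin{equation}\label{eq:L}
\cL(\rho)=-i[H,\rho]+\sum_\alpha\Big(L_\alpha\rho L_\alpha^\dagger-\tfrac12\{L_\alpha^\dagger L_\alpha,\rho\}\Big).
\end{equation}
Tarnowski, Yusipov, Laptyeva, Denisov, Chru\'sci\'nski, and \.Zyczkowski~\cite{source} introduced \emph{superdecoherence} of such generators. It damps the off-diagonal elements of the Choi matrix of the map $\rho\mapsto\sum_\alpha L_\alpha\rho L_\alpha^\dagger$. When the damping is complete, the populations evolve under the Kolmogorov generator
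\begin{equation}\label{eq:K}
\cK_{ij}=\langle i|\cL(|j\rangle\langle j|)|i\rangle=M_{ij}-\delta_{ij}\sum_lM_{lj},
\qquad M_{ij}=\sum_\alpha|\langle i|L_\alpha|j\rangle|^2 .
\end{equation}
We call every $\cL$ which yields a given $\cK$ a \emph{coherification} of $\cK$. The notion was introduced for channels in Ref.~\cite{COH} and carried over to generators in Ref.~\cite{source}.

Work on random generators has mostly addressed typical behavior. Spectra of random Lindbladians were described in Refs.~\cite{lemon,SRP}. In Ref.~\cite{source} it was found that a random coherification of a random Kolmogorov operator has the same lemon-shaped spectrum, so that all its modes but one decay. The passage between quantum and classical generators was studied further in Refs.~\cite{delineation,faces}. For Davies generators, which obey detailed balance, quantum and classical spectral gaps were compared in Ref.~\cite{Davies}.

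Here we ask what the classical generator \emph{forces}. How much of the Hilbert space has to decohere in every coherification of $\cK$? The relevant quantity is
\begin{equation}\label{eq:b}
b(\cK)=\min\{N-\dim\cW:\ \cW\text{ is decoherence-free for some coherification of }\cK\}.
\end{equation}
We have not found this question in the literature. The answer is not governed by the classical relaxation time. If all rates are equal, the chain mixes rapidly, and yet a single jump operator with equal entries gives $b=1$. What matters is the disorder of the rates.

We determine the order of $b$ for the classical image of a random Lindbladian with any number $k$ of Ginibre jump operators. We also find its asymptotic value in two regimes,
\begin{equation}\label{eq:law}
b\sim\frac{N}{4k}\quad(1\ll k\ll\sqrt N),\qquad\qquad |b-\sqrt N|<2\quad(k\ge201\sqrt N).
\end{equation}
For the decohered full-rank Lindbladians of Ref.~\cite{source}, where $k=N^2$, and for $N$ a large perfect square, $b$ equals $\sqrt N$ with high probability. For fixed $k$, and for $k$ of order $\sqrt N$ below the above bound, we do not determine the constant.

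The problem touches two other subjects. The number $b$ is a variant of the positive semidefinite rank~\cite{psd,LWW}, in which the factors on one side have rank one. If the factors on both sides have rank one, one obtains the phaseless rank of Goucha and Gouveia~\cite{phaseless}. The standard lower bound for these quantities, the square root of the ordinary rank, cannot exceed $\sqrt N$.

Matching one row of $M$ for a given subspace is an instance of ellipsoid fitting~\cite{SCPW}. The sharp threshold for fitting an ellipsoid to Gaussian points was established approximately in Ref.~\cite{BM} and exactly in Refs.~\cite{MW,CPTX}; see also Ref.~\cite{KS}. Closest to Eq.~\eqref{eq:law} is the non-rigorous replica calculation of Maillard and Kunisky~\cite{MK} for real random points with weakly fluctuating norms. Extrapolated to strong fluctuations, their formula gives the same factor $4$. In these works the points are random. In Eq.~\eqref{eq:b} they are arbitrary and may be chosen after the rates are known. The main task is thus to show that, for large $k$, no such choice improves on $N/(4k)$.

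In Section~\ref{sec:setting} we define the ensemble, reformulate the problem, and state the main theorem. Lower bounds are proved in Section~\ref{sec:lower}, and the matching coherifications are described in Section~\ref{sec:upper}. Section~\ref{sec:spectra} translates the results into statements about spectra, and Section~\ref{sec:conclusions} contains concluding remarks. The longer of the two constructions is carried out in the Appendix.

\section{Setting the stage}\label{sec:setting}

\subsection{Decoherence-free subspaces and cones of diagonals}

We call a subspace $\cW\subset\mathbb C^N$ decoherence-free if every pure state in $\cW$ remains pure under $e^{t\cL}$ for all $t\ge0$. To measure the failure of this property we use the mean initial loss of purity,
\begin{equation}\label{eq:Lambda}
\Lambda(\cL,\cW)=-\E_\psi\frac{d}{dt}\Tr\rho_t^2\Big|_{t=0}
=2\sum_\alpha\E_\psi\Big(\|L_\alpha\psi\|^2-|\langle\psi|L_\alpha|\psi\rangle|^2\Big).
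\end{equation}
Here $\rho_0=|\psi\rangle\langle\psi|$ and $\psi$ is uniform on the unit sphere of $\cW$. A decoherence-free subspace has $\Lambda=0$.

With a family of vectors $w_1,\dots,w_n\in\mathbb C^r$ we associate the convex cone
\begin{equation}
\cC(w)=\big\{(w_j^\dagger Aw_j)_{j=1}^n:\ A\ge0\big\}\subset\mathbb R^n .
\end{equation}
If $\cW$ has codimension $r$ and $V$ is an isometry from $\mathbb C^r$ onto $\cW^\perp$, we put $w_j=V^\dagger|j\rangle$ and write $\cC_\cW=\cC(w)$. This cone consists of the diagonals of the positive semidefinite matrices supported on $\cW^\perp$. An invertible linear map applied to all $w_j$ does not change $\cC(w)$. Hence the cone of any $N$ vectors in $\mathbb C^r$ equals $\cC_\cW$ for some $\cW$ of codimension at most $r$.

We write the rates as $M_{ij}=m_{ij}/N$ and denote the $i$th row of $(m_{ij})$ by $m_i$.

\begin{lemma}\label{lem:cone}
(a) If $m_i\in\cC_\cW$ for all $i$, then $\cK$ has a coherification with $H=0$ whose jump operators vanish on $\cW$. Every state supported on $\cW$ is then stationary.

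(b) For every coherification $\cL$ of $\cK$ and every $\cW\ne\{0\}$ there are $x_1,\dots,x_N\in\cC_\cW$ such that
\begin{equation}\label{eq:robust}
\sum_{i\ne j}\big(\sqrt{m_{ij}}-\sqrt{x_{ij}}\big)^2\le N^2\Lambda(\cL,\cW).
\end{equation}
\end{lemma}

\begin{proof}
(a) Write $m_i/N$ as the diagonal of $\sum_\mu|\phi_{i\mu}\rangle\langle\phi_{i\mu}|$ with $\phi_{i\mu}\in\cW^\perp$, and take $L_{i\mu}=|i\rangle\langle\phi_{i\mu}|$.

(b) Let $P$ project onto $\cW$ and let $d=\dim\cW$. Put $c_\alpha=\Tr(PL_\alpha)/d$ and
\[
\Delta_\alpha=(L_\alpha-c_\alpha)P,\qquad L'_\alpha=(L_\alpha-c_\alpha)(\one-P).
\]
Subtracting $c_\alpha$ from $L_\alpha$ does not change Eq.~\eqref{eq:Lambda}. Since $\Tr P\Delta_\alpha=0$, averaging over $\psi$ gives
\[
\Lambda=2\sum_\alpha\Big(\frac{\|\Delta_\alpha\|_{\rm HS}^2}{d}-\frac{\|P\Delta_\alpha\|_{\rm HS}^2}{d(d+1)}\Big)\ge\frac1N\sum_\alpha\|\Delta_\alpha\|_{\rm HS}^2 .
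\]
Let $x_i\in\cC_\cW$ be the diagonal of $N\sum_\alpha L_\alpha'^\dagger|i\rangle\langle i|L'_\alpha$. Off the diagonal, $L_\alpha$ and $L'_\alpha+\Delta_\alpha$ agree. The triangle inequality in the index $\alpha$ bounds the left side of Eq.~\eqref{eq:robust} by $N\sum_\alpha\|\Delta_\alpha\|_{\rm HS}^2$.
\end{proof}

Our lower bounds allow a Hamiltonian and use only the off-diagonal rates. Our constructions have $H=0$ and also reproduce the entries $M_{ii}$, that is, the whole diagonal of the Choi matrix. The results therefore hold equally for the narrower notion of coherification used in Ref.~\cite{source}.

\subsection{Ensembles of random Kolmogorov operators}

Let $L_1,\dots,L_k$ have independent centered complex Gaussian entries of variance $1/(kN)$. By Eq.~\eqref{eq:K}, the $m_{ij}$ are then independent copies of a Gamma variable $m$ with shape $k$, mean $1$ and variance $1/k$. We denote the resulting Kolmogorov operator by $\cK_{N,k}$. Up to an overall factor, which does not affect $b$, the cases $k=1$ and $k=N^2$ are the two classical ensembles of Ref.~\cite{source}. General $k$ appears in Ref.~\cite{faces}. The number $k$ only fixes the law of the rates. A coherification may have any number of jump operators.

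The disorder enters through
\begin{equation}\label{eq:vk}
v_k=\operatorname{Var}\sqrt m=1-\frac{\Gamma(k+\frac12)^2}{k\,\Gamma(k)^2},\qquad v_1=1-\frac\pi4,\qquad \lim_{k\to\infty}kv_k=\frac14 .
\end{equation}
The variable $\sqrt m$ is a $(2k)^{-1/2}$-Lipschitz function of a standard Gaussian vector, so $v_k\le1/(2k)$. By Eq.~\eqref{eq:vk} we also have $v_k\ge c/k$ with an absolute constant $c>0$.

\begin{theorem}\label{thm:main}
Let $k=k(N)$ be a sequence of positive integers and let $b=b(\cK_{N,k})$. The following statements hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(i)] $c\max\{N/k,\sqrt N\}\le b\le C\max\{N/k,\sqrt N\}$, with absolute constants $c,C>0$.
\item[(ii)] If $k\to\infty$ and $k=o(\sqrt N)$, then $b=(1+o(1))N/(4k)$.
\item[(iii)] If $k\ge201\sqrt N$, then $\lfloor\sqrt N\rfloor\le b\le\lceil\sqrt N\rceil+1$. If $k\ge N^{3/2}$, then also $b\le\lceil\sqrt N\rceil$.
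\item[(iv)] If $k$ is fixed, then $b\le(v_k+o(1))N$.
\end{enumerate}
\end{theorem}

The constant $201$ is not optimized. The proof occupies the next two sections.

\section{Subspaces which no coherification can protect}\label{sec:lower}

\subsection{Counting dimensions}

We begin with an analogue of the Ledermann bound of factor analysis~\cite{Ledermann}. For all $k$ and $N\ge2$,
\begin{equation}\label{eq:count}
b(\cK_{N,k})\ge\lfloor\sqrt N\rfloor\qquad\text{almost surely}.
\end{equation}
Indeed, suppose that $b\le r=\lfloor\sqrt N\rfloor-1$. By Lemma~\ref{lem:cone}(b), the off-diagonal entries of $(m_{ij})$ are those of a matrix $\Tr(A_iw_jw_j^\dagger)$ with $w_j\in\mathbb C^r$. This real matrix has rank at most $r^2$. Such matrices form a variety of dimension $N^2-(N-r^2)^2$. This dimension is less than $N^2-N$, because $N-r^2\ge2\sqrt N-1>\sqrt N$. Their off-diagonal parts thus form a set of measure zero.

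\subsection{One row and an arbitrary subspace}

To go beyond $\sqrt N$ we have to use positivity. We write $\dist_1$ for the distance in the $\ell_1$ norm.

\begin{proposition}\label{prop:row}
For every $\eps\in(0,1)$ there is $\delta\in(0,1]$ with the following property, valid for all $k$ and $n$. Let $w_1,\dots,w_n\in\mathbb C^r$ be arbitrary non-random vectors with $r\le(1-\eps)v_kn$. Let $\mathbf m=(m_1,\dots,m_n)$ consist of independent copies of $m$. Then
\begin{equation}
\E\dist_1\big(\mathbf m,\cC(w)\big)\ge\delta n/\sqrt k .
\end{equation}
\end{proposition}

Put $X(y)=\sum_jy_jw_jw_j^\dagger$. If $X(y)\ge0$, then $\sum_jy_jx_j\ge0$ for all $x\in\cC(w)$. We look for such a witness $y$ with $\sum_jy_jm_j$ negative on average. Since nothing is known about the $w_j$, we obtain it by determinant maximization, a standard tool of semidefinite programming~\cite{VBW}. The key fact is that each $y_j$ responds to its own rate in a controlled way, whatever the vectors are.

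\begin{proof}
Passing to their span, we may assume that the $w_j$ span $\mathbb C^r$.

\emph{Step 1: truncation.} For $T>0$, let $a(m)$ be the point closest to $\sqrt m$ in the interval
\[
\big[(1+T/\sqrt k)^{-1},\ 1+T/\sqrt k\big].
\]
Put $\bar a=\E a(m)\le2$ and
\[
\varrho=1-\bar a\,\E\frac{m}{a(m)}=\operatorname{Cov}\Big(a(m),\frac m{a(m)}\Big).
\]
Let $\Omega$ be the event $a(m)\ne\sqrt m$. Both $|a(m)-\sqrt m|$ and $|m/a(m)-\sqrt m|$ are at most $|m-1|\one_\Omega$. The $L^2$ norm of this variable is at most $Ck^{-1/2}\Prob(\Omega)^{1/4}$. By the central limit theorem, the variables $\sqrt k(m^{\pm1/2}-1)$, $k\ge1$, form a tight family. Hence $\sup_k\Prob(\Omega)\to0$ as $T\to\infty$. Since $v_k$ is of order $1/k$, we can fix $T=T(\eps)$ such that
\begin{equation}\label{eq:rho}
\varrho\ge(1-\eps/2)v_k\qquad\text{for all }k .
\end{equation}

\emph{Step 2: the witness.} Let $a_j=a(m_j)$ and $\lambda_\pm=1\pm2T/\sqrt k$. We maximize
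\begin{equation}
\Psi(y)=\log\det X(y)-\sum_ja_jy_j
\end{equation}
over all $y$ such that $X(y)>0$ and
\begin{equation}\label{eq:box}
\lambda_j:=1/a_j-y_j\in[\lambda_-,\lambda_+]\qquad\text{for every }j .
\end{equation}
The box~\eqref{eq:box} is compact and contains $0$ in its interior, so a maximizer exists. We choose the maximizer of least Euclidean norm, which is a measurable function of $(a_j)$. It satisfies $|y_j|\le4T/\sqrt k$. For small $\eta>0$ the point $(1-\eta)y$ is admissible. Comparing the two values of $\Psi$ and letting $\eta\to0$, we get
\begin{equation}\label{eq:scale}
\sum_ja_jy_j\le r .
\end{equation}
Note also that $\partial_j\Psi=x_j-a_j$, where $x_j=w_j^\dagger Aw_j$ and $A=X(y)^{-1}$.

\emph{Step 3: $\lambda_j$ is a nondecreasing function of $a_j$.} Increase $a_j$ to $a_j'>a_j$, keep the other $a_l$ fixed, and mark the new quantities with primes. Suppose that $\lambda'_j<\lambda_j$. Then $y'_j$ can be decreased and $y_j$ can be increased within their boxes. Optimality gives
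\[
x'_j\ge a'_j>a_j\ge x_j .
\]
In particular $w_j\ne0$, so $x_j>0$ and $\kappa=x'_j/x_j>1$. Moreover,
\[
y'_j-y_j>\frac1{a'_j}-\frac1{a_j}\ge\frac1{x'_j}-\frac1{x_j}.
\]
For $l\ne j$, the numbers $y_l$ and $y'_l$ range over the same interval. Optimality gives $(x_l-a_l)(y'_l-y_l)\le0$ and $(x'_l-a_l)(y_l-y'_l)\le0$. Thus $(x'_l-x_l)(y'_l-y_l)\ge0$. Summing over all indices, we find
\begin{equation}\label{eq:contra}
\Tr\big[(A'-A)(A'^{-1}-A^{-1})\big]=\sum_l(x'_l-x_l)(y'_l-y_l)>2-\kappa-\kappa^{-1}.
\end{equation}
The left side equals $\sum_\mu(2-\kappa_\mu-\kappa_\mu^{-1})$, where $\kappa_\mu>0$ are the eigenvalues of $A^{-1/2}A'A^{-1/2}$. Every term is nonpositive. The largest eigenvalue is at least $w_j^\dagger A'w_j/w_j^\dagger Aw_j=\kappa$. The sum is therefore at most $2-\kappa-\kappa^{-1}$, which contradicts Eq.~\eqref{eq:contra}.

\emph{Step 4: averaging.} The function $\varphi(m)=\bar am-a(m)$ has mean zero. Since $m/a(m)$ is increasing, $\varphi$ changes sign once, from negative to positive, at some point $m_*$. Condition on all $m_l$ with $l\ne j$. By Step 3,
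\[
\E[\lambda_j\varphi(m_j)]=\E\big[(\lambda_j(m_j)-\lambda_j(m_*))\varphi(m_j)\big]\ge0 .
\]
It follows that $\E[y_j\varphi(m_j)]\le\E[\varphi(m)/a(m)]=-\varrho$. With Eqs.~\eqref{eq:rho} and~\eqref{eq:scale} this yields
\[
\bar a\,\E\sum_jy_jm_j\le r-n\varrho\le-\tfrac12\eps v_kn .
\]
For every $x\in\cC(w)$ we have $-\sum_jy_jm_j\le\sum_jy_j(x_j-m_j)\le4Tk^{-1/2}\|x-\mathbf m\|_1$. The mean distance is thus at least $\eps v_kn\sqrt k/(16T)$, and $v_k\ge c/k$ completes the proof.
\end{proof}

\subsection{All subspaces at once}

A subspace of codimension $r\approx N/(4k)$ is described by $O(N^2/k)$ parameters, while there are $N^2$ rates. For large $k$, this is too little freedom to profit from knowing the rates.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there are $c>0$, $k_0$ and $N_0$ such that, for $N\ge N_0$, each of the following statements holds with probability at least $1-e^{-cN^2}$.
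\begin{enumerate}
\item[(a)] Let $k\ge k_0$. Then $\Lambda(\cL,\cW)\ge c/k$ for all coherifications $\cL$ of $\cK_{N,k}$ and all subspaces $\cW$ of codimension at most $(1-\eps)v_kN$.
\item[(b)] Let $k<k_0$. Then the same bound holds for all coherifications and all subspaces of codimension at most $cN$.
\item[(c)] Let $k$ be arbitrary, and let $\cW$ be a non-random subspace of codimension at most $(1-\eps)v_kN$. Then the same bound holds for this $\cW$ and all coherifications.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=\lceil\eps N/3\rceil$ and $n=N-p$. We keep only the first $p$ rows and the last $n$ columns of $(m_{ij})$. This block contains no diagonal entry, and all rows and sums below are restricted to it. Let $r\le(1-\eps)v_kN$ be an integer. For large $N$ we have $r\le(1-\eps/2)v_kn$. Let $\delta$ be given by Proposition~\ref{prop:row} for $\eps/2$.

For an $n\times r$ isometry $V$, let $\cC[V]$ be the cone of diagonals of the matrices $VAV^\dagger$ with $A\ge0$, and put
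\[
Z(V)=\sum_{i=1}^p\dist_1(m_i,\cC[V]).
\]
Then $\E Z(V)\ge\delta pn/\sqrt k$, and $Z(V)$ is $1$-Lipschitz in each $m_{ij}$. Let $m'$ be an independent copy of $m$. For a $1$-Lipschitz function $f$ and $|\xi|\le k/2$, Jensen's inequality and symmetry give
\[
\E e^{\xi(f(m)-\E f(m))}\le\E\cosh\xi(m-m')=(1-\xi^2/k^2)^{-k}\le e^{2\xi^2/k}.
\]
We apply this to one entry after another, with $\xi=-\delta\sqrt k/8$. Markov's inequality gives
\begin{equation}\label{eq:Ztail}
\Prob\Big(Z(V)\le\frac{\delta pn}{2\sqrt k}\Big)\le e^{-\delta^2pn/32}.
\end{equation}

From now on we assume that $\sum m_{ij}\le2pn$, which fails with probability at most $(2/e)^{pn}$. Suppose that some coherification and some $\cW$ of codimension at most $r$ satisfy
\begin{equation}\label{eq:small}
N^2\Lambda(\cL,\cW)\le\frac{\delta^2pn}{400k}.
\end{equation}
The restriction of $\cC_\cW$ to the last $n$ coordinates is contained in $\cC[V]$ for an isometry $V$ which depends only on $\cW$. By Lemma~\ref{lem:cone}(b) and the Cauchy--Schwarz inequality, there are $x_i\in\cC[V]$ with
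\[
\sum|m_{ij}-x_{ij}|\le N\sqrt\Lambda\,\big(2\sqrt{2pn}+N\sqrt\Lambda\big)\le\frac{\delta pn}{6\sqrt k}.
\]
For a non-random $\cW$, part (c) now follows from Eq.~\eqref{eq:Ztail}.

For the other parts put $\eta=\delta/(18\sqrt k)$. The isometries have an $\eta$-net, in the operator norm, with at most $(3/\eta)^{2nr}$ elements. Let $V'$ be a point of the net within $\eta$ of $V$. Write $x_i$ as the diagonal of $VA_iV^\dagger$. Then $\sum_i\Tr A_i=\sum x_{ij}\le3pn$. The $\ell_1$ norm of a diagonal is bounded by the trace norm, and
\[
\|VA_iV^\dagger-V'A_iV'^\dagger\|_{\rm tr}\le2\eta\Tr A_i .
\]
Hence $Z(V')\le\delta pn/(6\sqrt k)+6\eta pn=\delta pn/(2\sqrt k)$. By a union bound, the probability that Eq.~\eqref{eq:small} holds for some pair $(\cL,\cW)$ is at most
\[
\exp\Big(2nr\log\frac{54\sqrt k}{\delta}-\frac{\delta^2pn}{32}\Big)+(2/e)^{pn}.
\]
Since $r\le N/(2k)$, the second term in the exponent dominates once $k\ge k_0(\eps)$. This proves (a). For $k<k_0$ it dominates if $r\le cN$ with $c$ small enough, which proves (b).
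\end{proof}

Equation~\eqref{eq:count} and parts (a) and (b) give all lower bounds in Theorem~\ref{thm:main}.

\section{Coherifications with large decoherence-free subspaces}\label{sec:upper}

By Lemma~\ref{lem:cone}(a), we need $N$ vectors in a space of small dimension whose cone contains all rows $m_i$.

\subsection{Many jump operators}\label{sec:many}

Let $f_1,\dots,f_s$ be an orthonormal basis of $\mathbb C^s$. Consider the $s(s-1)$ vectors, familiar from state tomography,
\begin{equation}\label{eq:tomo}
(f_\mu+f_\nu)/\sqrt2,\qquad(f_\mu+if_\nu)/\sqrt2,\qquad\mu<\nu .
\end{equation}
Let $A=\one+E$, where $E$ is Hermitian with zero diagonal. The expectation values of $A$ in these vectors are $1+\operatorname{Re}E_{\mu\nu}$ and $1-\im E_{\mu\nu}$. We can thus choose $E$ so as to match any $s(s-1)$ or fewer numbers $m_j$, setting the unused parameters to zero. It remains to check that $A\ge0$.

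For a unit vector $\phi$ we have $\phi^\dagger E\phi=\sum_jc_j(m_j-1)$, with $|c_j|\le1$ and $\sum_jc_j^2\le2$. The Gamma law satisfies $\E e^{\xi(m-1)}\le e^{\xi^2/k}$ for $|\xi|\le k/2$. Hence $|\phi^\dagger E\phi|>1/2$ has probability at most $2e^{-k/32}$. A $1/4$-net of the unit sphere with at most $9^{2s}$ points gives
\begin{equation}\label{eq:wigner}
\Prob(\|E\|>1)\le2\cdot81^s e^{-k/32}\le2e^{-k/110}\qquad\text{for }s\le k/200 .
\end{equation}

Let $k\ge N^{1/3}$ and $s=\min\{\lfloor k/200\rfloor,\lceil\sqrt N\rceil+1\}$. We divide the $N$ indices into $\lceil N/(s(s-1))\rceil$ groups of size at most $s(s-1)$. Each group receives the vectors~\eqref{eq:tomo} in its own copy of $\mathbb C^s$. By Eq.~\eqref{eq:wigner}, with probability tending to one all rows are matched by positive block-diagonal matrices. Therefore
\begin{equation}\label{eq:order}
b\le s\Big\lceil\frac N{s(s-1)}\Big\rceil\le C\max\{N/k,\sqrt N\}.
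\end{equation}
For $k\ge201\sqrt N$ and large $N$ there is only one group, and $b\le\lceil\sqrt N\rceil+1$.

For $k\ge N^{3/2}$ we take $s=\lceil\sqrt N\rceil$ and add $f_1,\dots,f_s$ to the list~\eqref{eq:tomo}. Any $s^2$ numbers within $\eta$ of $1$ are then the expectation values of a Hermitian matrix $\one+E$ with $|E_{\mu\nu}|\le3\eta$, so that $\|E\|\le3s\eta$. With probability tending to one, all $m_{ij}$ lie within $\eta=N^{-2/3}$ of $1$. Thus $b\le\lceil\sqrt N\rceil$, and part (iii) of Theorem~\ref{thm:main} is proved.

\subsection{Few jump operators}

The preceding construction misses the constant $1/4$. The next one attains it, and it does not need to adapt the subspace to the rates.

\begin{theorem}\label{thm:upper}
Let $1\le k=o(\sqrt N)$ and $\eps>0$. There are non-random subspaces $\cW_N$ of codimension at most $(1+\eps)v_kN$ such that, with probability tending to one, $\cK_{N,k}$ has a coherification with $H=0$ whose jump operators vanish on $\cW_N$.
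\end{theorem}

The proof is given in Appendix~\ref{app}, and here we only indicate the origin of the constant. Take Gaussian vectors $w_j\in\mathbb C^r$. The imaginary part of the resolvent of $\sum_jy_jw_jw_j^\dagger$ is positive in the upper half-plane. Its expectation values are nearly proportional to $m_j$ if $y_j\approx m_j^{-1/2}-\alpha$. The spectral parameter needed for this lies in the upper half-plane when $r>\sum_j(1-\alpha\sqrt{m_j})^2$. The smallest mean value of this sum is $v_kN$. Two small additional blocks make the fit exact.

Theorem~\ref{thm:upper} and Eq.~\eqref{eq:vk} give part (iv) of Theorem~\ref{thm:main} and the upper bound in part (ii). They also give the upper bound in part (i) for $k\le N^{1/3}$, while Eq.~\eqref{eq:order} covers larger $k$. This completes the proof of Theorem~\ref{thm:main}.

By Theorem~\ref{thm:lower}(c), the codimension $v_kN$ is asymptotically optimal among all subspaces chosen in advance, even when $k$ is fixed.

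\section{Spectra of coherified generators}\label{sec:spectra}

The operator $\cK_{N,k}$ is irreducible, so all its eigenvalues but one have negative real part. Let $n_{\rm dec}(\cK)$ be the smallest number of eigenvalues with negative real part, counted with multiplicity, among the $N^2$ eigenvalues of a coherification of $\cK$.

\begin{corollary}
For every Kolmogorov generator with $b=b(\cK)\le N/2$,
\begin{equation}\label{eq:ndec}
2b(N-b)\le n_{\rm dec}(\cK)\le b(2N-b).
\end{equation}
Consequently, with probability tending to one,
\begin{equation}
\frac{n_{\rm dec}(\cK_{N,k})}{N^2}=
\begin{cases}
(1+o(1))/(2k),& k\to\infty,\ k=o(\sqrt N),\\[2pt]
(2+o(1))/\sqrt N,& k\ge201\sqrt N .
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Let $\cW$ attain the minimum in Eq.~\eqref{eq:b}. By Lemma~\ref{lem:cone}(b), all rows lie in $\cC_\cW$ after a change of the entries $m_{ii}$, which does not change $\cK$. Lemma~\ref{lem:cone}(a) then gives a coherification whose kernel has dimension at least $(N-b)^2$. This is the upper bound.

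For the lower bound we use the structure theorem for non-decaying modes~\cite{BN,WPG}. It states that the eigenvalues of $\cL$ on the imaginary axis are semisimple, and that there is a decomposition
\[
\mathbb C^N=\mathcal H_0\oplus\bigoplus_l\mathbb C^{d_l}\otimes\mathbb C^{n_l}
\]
in which their eigenvectors span the operators $0\oplus\bigoplus_lX_l\otimes\sigma_l$. Here the $X_l$ are arbitrary, the $\sigma_l$ are fixed states, and each $X_l$ evolves unitarily. The number of non-decaying modes is thus $\sum_ld_l^2$.

If all $d_l\le N/2$, this number is at most $N^2/2\le(N-b)^2+b^2$. If $d_1>N/2$, then $n_1=1$ and the first block is a decoherence-free subspace. Hence $d_1\le N-b$, and
\[
\sum_ld_l^2\le d_1^2+(N-d_1)^2\le(N-b)^2+b^2 .
\]
This proves Eq.~\eqref{eq:ndec}. The asymptotic formulas follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

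We have determined, up to constants and in two regimes asymptotically, how much decoherence is implied by the classical rates of a random Lindbladian. For large $k$ it is very little. The Kolmogorov operator of a typical full-rank Lindbladian is shared by another Lindbladian which leaves all but about $\sqrt N$ dimensions untouched. For $1\ll k\ll\sqrt N$, the disorder of the rates raises this number to $N/(4k)$. The latter obstruction is stable: a subspace whose codimension is smaller by a fixed factor loses purity at a mean rate of at least $c/k$, in units of the mean escape rate.

There is no conflict with the rapid mixing of the classical chain. The operator $\cK$ records only the initial flow out of the basis states. Later, coherences build up and steer the system toward states on which the jump operators vanish.

Two constants remain open. For fixed $k$ we do not know whether a subspace tailored to the rates can beat the codimension $v_kN$. For $k=1$, the largest decoherence-free subspace occupies a fraction of the Hilbert space between $\pi/4-o(1)$ and $1-c$. We also do not know the function which connects the two laws in Eq.~\eqref{eq:law} when $k/\sqrt N$ is fixed. Finally, it would be interesting to learn how much of the protected subspace survives if the coherification has to be unital or to obey detailed balance.

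\appendix

\section{Construction of the optimal coherification}\label{app}

We prove Theorem~\ref{thm:upper} with $1+19\eps$ in place of $1+\eps$, for $0<\eps\le1/20$. Put
\[
v=v_k,\qquad\theta=1-v=(\E\sqrt m)^2,\qquad r=vN .
\]
Then $r$ is of order $N/k$, so $\sqrt N/r\to0$. The constants $c,C$ may depend on $\eps$ but not on $k$ or $N$. We call an event \emph{very likely} if it fails with probability $O(N^{-5})$. We use Gaussian concentration, the inequalities of Hoeffding and Bernstein, and nets of the sphere in their standard forms~\cite{Vershynin}.

\subsection{The vectors}

We take $w_j=w_j^{(1)}\oplus w_j^{(2)}\oplus w_j^{(3)}$, where the three blocks are independent of each other and of the rates.

The first and third blocks consist of independent isotropic complex Gaussian vectors with mean square norm one. Their dimensions are $r_1=\lceil(1+15\eps)r\rceil$ and $r_3=\lceil\eps r\rceil$.

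For the second block let $s=\lceil2/(\eps v)\rceil+1$. We divide the indices into groups of size $\binom s2$, the last one possibly smaller. Each group has its own copy of $\mathbb C^s$, and its indices $j$ are assigned distinct pairs $\{\mu,\nu\}\subset\{1,\dots,s\}$. We put
\[
w_j^{(2)}=(f_\mu+\omega_jf_\nu)/\sqrt2
\]
with independent uniform signs $\omega_j$. A \emph{star} is the set of indices in one group whose pairs contain a given $\mu$. Since $s=O(k)=o(r)$, this block has dimension at most $2N/(s-1)+s\le2\eps r$.

The total dimension is at most $(1+19\eps)r$ for large $N$. We show that a single row $(m_1,\dots,m_N)$ lies in $\cC(w)$ on the intersection of $O(N)$ very likely events. Then all rows lie in $\cC(w)$ with probability $1-O(N^{-3})$. By Fubini's theorem the same holds for some non-random choice of the vectors, and Lemma~\ref{lem:cone}(a) finishes the proof. The row will be matched by a matrix $A_1\oplus A_2\oplus A_3\ge0$.

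\subsection{Exceptional rates}

Let $\tau>0$ be small. Call a group bad if one of its rates lies outside $[\tau,1/\tau]$. Let $B$ be the union of the bad groups, and put $B'=B\cup\{j:m_j<\sqrt\tau\}$. The Chernoff bound for either tail of $m$ beyond a level $x$ is $(xe^{1-x})^k$. For small $\tau$ it gives
\[
\E\sum_{j\in B}(1+m_j)\le Ns^2(8\tau)^k,\qquad\Prob(m<\sqrt\tau)\le(e\sqrt\tau)^k .
\]
Since $s\le Ck$ and $v\ge c/k$, we can fix $\tau=\tau(\eps)\le e^{-16}$ such that, for all $k\ge1$,
\[
s^2(8\tau)^k\le\eps^2v^{3/2}\sqrt\tau/128,\qquad(e\sqrt\tau)^k\le\eps v/16 .
\]

If $k\ge\log N$, then $B'$ is very likely empty, and we put $A_3=0$.

If $k<\log N$, the groups have size $O(\log^2N)$, and very likely $\max_jm_j\le C\log N$. We truncate the rates at this level and apply Hoeffding's inequality to the independent contributions of the groups. It shows that $\sum_{j\in B}(1+m_j)$ and $\#\{j:m_j<\sqrt\tau\}$ very likely exceed their means by at most $N^{2/3}$. Therefore
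\[
\sum_{j\in B}m_j\le\eps^2v^{3/2}\sqrt\tau N/64,\qquad|B'|\le\eps r/4\le r_3/4 .
\]
The Gaussian matrix with columns $w_j^{(3)}$, $j\in B'$, then very likely has smallest singular value at least $1/4$~\cite{HT}. Let $\tilde w_j$, $j\in B'$, be the dual basis in the span of these columns, and put
\[
A_3=\sum_{j\in B}m_j\tilde w_j\tilde w_j^\dagger .
\]
We have $\Tr A_3\le16\sum_{j\in B}m_j$ and $\|A_3\|\le C\log N$. For $j\notin B'$ the vector $w_j^{(3)}$ is independent of $A_3$. By Bernstein's inequality, the expectation value of $A_3$ in this vector is very likely at most $(2\Tr A_3+C\|A_3\|\log N)/r_3$, which is at most $\eps\sqrt{v\tau}$ for large $N$.

In both cases the numbers $\ell_j=w_j^{(3)\dagger}A_3w_j^{(3)}$ satisfy
\begin{equation}\label{eq:leak}
\ell_j=m_j\ \ (j\in B),\qquad\ell_j=0\ \ (j\in B'\setminus B),\qquad0\le\ell_j\le\eps\sqrt{v\tau}\ \ (j\notin B').
\end{equation}
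Let $J$ be the complement of $B$. For $j\in J$, Eq.~\eqref{eq:leak} implies
\begin{equation}\label{eq:mprime}
m_j-\ell_j\in[\tau,1/\tau],\qquad\big|\sqrt{m_j-\ell_j}-\sqrt{m_j}\big|\le\eps\sqrt v .
\end{equation}

\subsection{An approximate fit}

We reserve the amount $\eps\tau$ for the second block. The first block has to match approximately
\[
t_j=m_j-\ell_j-\eps\tau,\qquad j\in J .
\]
We take $A_1$ to be supported on the orthogonal complement of the vectors $w_j^{(1)}$, $j\in B$. This space has dimension $d=r_1-|B|$, with $(1+14\eps)r\le d\le2r$. We condition on the rates, on the third block, and on the vectors $w_j^{(1)}$ with $j\in B$. After projection and a common rescaling, the other vectors of the first block are independent Gaussian vectors in $\mathbb C^d$ with covariance $\one/d$. In this subsection we denote them by $w_j$, $j\in J$.

\emph{Choice of the weights.} Put
\[
\beta=\sqrt{\eps\tau},\qquad h(t)=\sqrt{1/t-\beta^2},\qquad t_*=1/\theta-\eps\tau,
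\]
and define
\begin{equation}\label{eq:yg}
y_j=h(t_j)-h(t_*),\qquad g=\frac1{h(t_*)-i\beta},\qquad\text{so that}\qquad\frac1{|1/g+y_j|^2}=t_j .
\end{equation}
For $t\le1/\tau$, the derivative of $h(t)$ with respect to $t^{-1/2}$ is at most $(1-\eps)^{-1/2}$. For $x\ge\tau$, the same bound holds for the derivative of $\sqrt{x-\eps\tau}$ with respect to $\sqrt x$. Also $t_*\ge(1-\eps)/\theta$. Together with Eq.~\eqref{eq:mprime}, these facts give
\[
|y_j|\sqrt{t_j}\le(1-\eps)^{-3/2}u_j,\qquad u_j=\big|1-\sqrt{\theta m_j}\big|+\eps\sqrt v .
\]
We have $\E(1-\sqrt{\theta m})^2=v$. By Gaussian concentration, the restriction of $u$ to a fixed set $S$ very likely satisfies
\[
\|u_S\|_2\le(1+\eps)\sqrt{v|S|}+C\sqrt{k^{-1}\log N}.
\]
We assume this property of the rates for the set of all indices, for all singletons, and for all stars. Since $(1+2\eps)^2(1-\eps)^{-4}\le1+14\eps$, we obtain
\begin{equation}\label{eq:ybounds}
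\sum_{j\in J}y_j^2t_j\le(1-\eps)d,\qquad\|y\|_2^2\le Cd,\qquad\|y\|_\infty\le C,
\end{equation}
and, for every singleton or star $S\subset J$,
\begin{equation}\label{eq:yS}
\|y_S\|_2\le C\sqrt{v(|S|+\log N)} .
\end{equation}

\emph{The resolvent.} We follow the classical derivation of the Marchenko--Pastur equation~\cite{MP,SB}, keeping track of the errors. For $\im\gamma>0$ let
\[
F(\gamma)=-\frac1\gamma+\frac1d\sum_{j\in J}\frac{y_j}{1+y_j\gamma},\qquad
\Sigma(\gamma)=\frac1d\sum_{j\in J}\frac{y_j^2}{|1/\gamma+y_j|^2}.
\]
Then
\begin{equation}\label{eq:imF}
\im F(\gamma)=\frac{\im\gamma}{|\gamma|^2}\big(1-\Sigma(\gamma)\big).
\end{equation}
By Eqs.~\eqref{eq:yg} and~\eqref{eq:ybounds}, $\Sigma(g)\le1-\eps$. Hence $z=F(g)$ satisfies $\im z\ge\eps\beta$. Put
\[
X=\sum_{j\in J}y_jw_jw_j^\dagger,\qquad R=(X-z)^{-1},\qquad\hat g=\frac1d\Tr R .
\]
We always have $\|R\|\le C$. Bernstein's inequality, Eq.~\eqref{eq:ybounds} and a net of the sphere show that very likely $\|X-\E X\|\le C$. The matrix $\E X-z$ is the scalar $1/g+d^{-1}\sum_jy_j^2/(1/g+y_j)$, which is bounded. Thus $\|X-z\|\le C$, and $\im R=(\im z)RR^\dagger\ge c\one$. We conclude that very likely
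\begin{equation}\label{eq:ghat}
\im\hat g\ge c,\qquad|\hat g|\le C,\qquad|1+y_j\hat g|\ge\frac{\im\hat g}{|\hat g|}\ge c .
\end{equation}

\emph{Fluctuations.} Define
\[
\chi_j=(1+y_j\hat g)\,w_j^\dagger Rw_j-\hat g .
\]
We claim that for every fixed $S\subset J$ with $|S|\le d$, very likely
\begin{equation}\label{eq:chi}
\|\chi_S\|_2\le C\sqrt{(|S|+\log N)/d}.
\end{equation}
Let $R_j$ be the resolvent with the $j$th term removed from $X$, and let $q_j=w_j^\dagger R_jw_j$. The Sherman--Morrison formula gives $w_j^\dagger Rw_j=q_j/(1+y_jq_j)$, and hence
\[
\chi_j=(q_j-\hat g)(1-y_jw_j^\dagger Rw_j).
\]
The vector $w_j$ is independent of $R_j$. Moreover $\|R_j\|\le C$ and $|\Tr R-\Tr R_j|\le1/\im z$. Therefore $\E|q_j-\hat g|^4\le C/d^2$, and so $\E|\chi_j|^2\le C/d$.

Let $W$ be the matrix with columns $w_j$, and let $W_S$ be its restriction to $S$. Consider the set of matrices with $\|W_S\|\le C$ and $\|W\operatorname{diag}(y)\|\le C$. This set is convex, and $W$ very likely belongs to it by the same net argument as above. On this set the maps from $W$ to $X$, to $R$ and to $W_S^\dagger RW_S$ are $C$-Lipschitz in the Hilbert--Schmidt norm, and $\hat g$ is $Cd^{-1/2}$-Lipschitz. Since $|S|\le d$, the function $\|\chi_S\|_2$ is $C$-Lipschitz there. We extend it to a $C$-Lipschitz function of all $W$. By Markov's inequality, the median of the extension is at most $C\sqrt{|S|/d}$. The entries of $W$ have variance $1/d$, so Gaussian concentration gives Eq.~\eqref{eq:chi}.

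We apply Eq.~\eqref{eq:chi} to all singletons and stars in $J$, and to a partition of $J$ into $\lceil|J|/d\rceil$ sets of size at most $d$. The partition gives $\|\chi\|_2\le C\sqrt{N/d}$.

\emph{Stability.} Taking the trace of $XR=\one+zR$, we find
\[
1+z\hat g=\frac1d\sum_{j\in J}y_j\frac{\hat g+\chi_j}{1+y_j\hat g}.
\]
By Eq.~\eqref{eq:ghat} it follows that
\[
|F(\hat g)-z|\le C\|y\|_2\|\chi\|_2/d\le C\sqrt N/d=o(1).
\]
In particular $\im F(\hat g)>0$, so $\Sigma(\hat g)<1$ by Eq.~\eqref{eq:imF}. Now
\[
F(\hat g)-F(g)=\frac{\hat g-g}{\hat gg}\Big[1-\frac1d\sum_{j\in J}\frac{y_j^2}{(1/\hat g+y_j)(1/g+y_j)}\Big].
\]
By the Cauchy--Schwarz inequality, the bracket has modulus at least $1-\sqrt{\Sigma(\hat g)\Sigma(g)}\ge1-\sqrt{1-\eps}$. Hence $|\hat g-g|\le C\sqrt N/d$.

We finally put
\[
A_1=\frac{|g|^2}{\im\hat g}\,\im R\ge0 .
\]
Its expectation values are
\[
w_j^\dagger A_1w_j=\frac{|g|^2}{|1+y_j\hat g|^2}+O(|\chi_j|)=t_j+e_j,\qquad|e_j|\le C\Big(|\chi_j|+|y_j|\frac{\sqrt N}{d}\Big).
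\]
Equations~\eqref{eq:yS} and~\eqref{eq:chi}, with $vN=r\le d$, give
\begin{equation}\label{eq:e}
\|e_S\|_2\le C\sqrt{(|S|+\log N)/r}\qquad\text{for every singleton or star }S\subset J .
\end{equation}

\subsection{The exact fit}

On the bad groups we set $A_2=0$. On each of the other groups we set $A_2=\eps\tau\one-E$. Here $E_{\mu\nu}=E_{\nu\mu}=\omega_je_j$ if $j$ is assigned the pair $\{\mu,\nu\}$, and all other entries vanish. Then
\[
w_j^{(2)\dagger}A_2w_j^{(2)}=\eps\tau-e_j,\qquad j\in J .
\]

The errors $e_j$ do not depend on the signs $\omega_j$, so we may condition on them. We use the following result of Bandeira and van Handel~\cite[Corollary 3.12]{BvH}. Let $E$ be a real symmetric $s\times s$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. Suppose that $|E_{\mu\nu}|\le\sigma_*$ and $\sum_\nu\E E_{\mu\nu}^2\le\sigma^2$ for all $\mu$. Then, with an absolute constant $c>0$,
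\[
\Prob(\|E\|\ge3\sigma+\xi)\le s\,e^{-c\xi^2/\sigma_*^2},\qquad\xi\ge0 .
\]
By Eq.~\eqref{eq:e} we may take $\sigma^2=C(s+\log N)/r$ and $\sigma_*^2=Cr^{-1}\log N$. Thus, very likely,
\[
\|E\|\le C\sqrt{s/r}+Cr^{-1/2}\log N=o(1),
\]
because $s/r=O(k^2/N)$. Hence $A_2\ge0$ for large $N$.

For $j\in B$ the three blocks contribute $0+0+m_j$. For $j\in J$ they contribute
\[
(t_j+e_j)+(\eps\tau-e_j)+\ell_j=m_j .
\]
The row therefore lies in $\cC(w)$, and Theorem~\ref{thm:upper} is proved.

\end{document}
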